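# Planning Effort versus Plan Cost in Multi-Robot Temporal Logic Synthesis: Tight Query and Conditional Time Bounds for Patient Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much work is needed to approach the optimal cost of a multi-robot temporal logic task. The robots can wait for free and reverse their moves. The task is a fixed *patient* Büchi automaton, i.e., one without negated predicates whose transitions can be postponed. Each predicate offers at most $m$ alternative placements of the team. For every $c$, we give a planner whose running time is proportional to $m^c$ and to the number of robots. Its approximation ratio $\rho_c$, possibly infinite, is computable. We prove two matching lower bounds. First, for every patient automaton and with no complexity assumption, a planner that observes a large team only through averages of accuracy $\tau$ needs $\Omega(\tau^2m^{c+1})$ averages to beat $\rho_c$. Second, for $K$ sequenced subtasks we have $\rho_c=2\lceil K/c\rceil-1$. For $c<K$, under the $k$-Orthogonal Vectors hypothesis, no planner of any kind beats this ratio in time $m^{c+1-\varepsilon}$ times a polynomial in the team and map sizes. The second bound limits every redesign of the sampling bias in STyLuS\*.

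## I. Introduction

Optimal plans for a robot team under a global Linear Temporal Logic (LTL) task are classically computed in the product of the robots' transition systems with a Nondeterministic Büchi Automaton (NBA) [1], [2]. This product grows exponentially with the team. Kantaros and Zavlanos replace it by sampled trees [3], and their algorithm STyLuS\* steers the samples along shortest paths of the NBA [4]. STyLuS\* finds feasible plans for hundreds of robots, and [4] bounds its probability of missing the optimum by a quantity that decays exponentially. The rate of decay is expressed through instance-dependent sampling probabilities, so it does not say how fast a better bias could be.

A bias must decide which of the team placements that enable an NBA transition the robots should head for. STyLuS\* fixes one per transition. The choices interact, because a placement is cheap only if it is close to the other chosen placements. In this work, we quantify that interaction for patient tasks, with robots that can wait for free and reverse their moves. If each predicate offers $m$ placements, then optimizing $c$ of them at a time, and returning home in between, gives a ratio $\rho_c$ with work proportional to $m^c$. We show that any improvement in the ratio costs essentially another factor of $m$, in two settings:

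- For **every patient automaton**, this holds unconditionally for planners that observe a large team through averages of constant accuracy (Theorem IV.2).
- For **arbitrary planners**, including STyLuS\* with any bias, it holds for sequencing and some other tasks under the $k$-Orthogonal Vectors ($k$-OV) hypothesis (Theorem V.1).

For example, twelve sequenced subtasks admit the ratios $23, 11, 7, 5, 3, 1$ at the exponents $1,2,3,4,6,12$. Under $k$-OV, no exponent below $12$ gives a ratio below $3$.

Biased sampling has been extended to continuous workspaces in [5]. The closest algorithm to ours is MT\* [6], which enumerates cycles of a reduced graph and then plans for each robot separately. We use the same separation. Parameterized hardness of exact verification for synchronized products is studied in [7]. To our knowledge, no matching bounds relating effort to approximation ratio were known for the synthesis problem of [4].

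Our lower bounds turn any one-robot instance on which our planner does badly into a hard team instance. This follows the pattern of Raghavendra's conversion of integrality gaps into hardness [8]. The averaging model is Kearns's statistical query model [9], with robots as samples. We analyze it by the correlation method of [10], [11], applied to Shamir's secret sharing [12]. The conditional bound uses the protocol of Aaronson and Wigderson [13], as developed into gap reductions in [14], [15]. Like Lin and Zheng [16], who report an announced refutation of the Exponential Time Hypothesis, we assume $k$-OV directly and use no hypothesis about satisfiability. Our contributions are the threshold $\rho_c$, the planner that attains it, the conversion, and the exact values.

Section II states the problem, and Section III presents the planner. Section IV proves the lower bounds, which Section V evaluates on standard tasks. Propositions are proved in the Appendix.

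## II. Problem Formulation

Consider $N$ robots, and write $[n]=\{1,\dots,n\}$.

**Definition II.1 (Transition systems).** The *map* of robot $i$ is an undirected graph with at most $W$ regions, nonnegative rational edge weights, a zero-cost self-loop at every region, and an initial region $s_i$. A *team state* lists one region per robot, and $s=(s_1,\dots,s_N)$ is called *home*. In one step every robot traverses an edge, and the costs are added.

**Definition II.2 (Boxes).** A *box* is a set of team states $S^1\times\dots\times S^N$, given by its factors. Each of the predicates $\xi_1,\dots,\xi_E$ has a list of at most $m$ boxes and is true on their union. Boxes in different lists are regarded as distinct. For a set $C$ of boxes, $\lambda(C)\subseteq[E]$ is the set of predicates to which they belong.

A box is a conjunction over robots of disjunctions over regions, like the formula $\xi_1$ in the experiments of [4].

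**Definition II.3 (Patient NBA).** An NBA $B$ with state set $Q$ and alphabet $2^{[E]}$ is *patient* if every transition $q\xrightarrow{\sigma}q'$ satisfies:

(a) $q\xrightarrow{\sigma'}q'$ for all $\sigma'\supseteq\sigma$;

(b) $q\xrightarrow{\emptyset}q''\xrightarrow{\sigma}q'$ for some $q''\in Q$.

Section V gives patient automata for sequencing, coverage and surveillance.

**Definition II.4 (Schedules and plans).** A *schedule* consists of times $0<T<T'$, box sets $C_0,\dots,C_{T'-1}$, and a run $q_t\xrightarrow{\lambda(C_t)}q_{t+1}$ in which $q_0$ is initial and $q_T=q_{T'}$ is accepting. A team trajectory $x_0,\dots,x_{T'}$ *follows* it if $x_0=s$, $x_T=x_{T'}$, and $x_t$ lies in every box of $C_t$. A *plan* is a schedule together with such a trajectory. Its cost is
$$J=\beta J^{\rm pre}+(1-\beta)J^{\rm suf},$$
where $J^{\rm pre}$ and $J^{\rm suf}$ are the costs of the steps before and after time $T$, and $\beta\in[0,1]$ is rational.

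By (a), these are the prefix–suffix plans of [4] with a nonempty prefix, annotated with the boxes that justify their transitions. Let $J^*$ be the least cost of a plan.

**Problem 1.** Fix a patient NBA $B$, the weight $\beta$, and a ratio $\rho\ge1$. Given the maps and boxes, find a plan with $J\le\rho J^*$.

A planner *has ratio* $\rho$ if it never returns an invalid plan and solves every feasible instance with probability at least $2/3$. Running times count arithmetic operations. Hidden constants may depend on $B$, $\beta$, $\rho$ and $c$.

## III. Trip-Based Control Synthesis

### A. Local Plans

A *leg* is a nonempty sequence of consecutive steps, with their team states, NBA states and box sets.

**Proposition III.1 (Normal form).** Consider a leg from $(x,q)$ to $(x',q')$.

(i) There are $r\le|Q|$ of its steps, including the last, such that their box sets, read in order with any number of empty sets before each, label a run from $q$ to $q'$.

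(ii) There is a leg with the same endpoints and no greater cost that has $rW$ steps and uses only these box sets, at times $W-1,2W-1,\dots,rW-1$.

Put $R=2E|Q|$. By (i), every schedule can be *thinned* to at most $R$ boxes: keep at most $|Q|$ sets in each of the prefix and suffix, and one box per predicate in each set. Every trajectory that follows the original schedule follows the thinned one.

**Definition III.2 (Trips).** Cut a plan at times $0,T,T'$ and whenever the team is at home. Each resulting leg is a *trip*, with one exception: if $x_T\ne s$, the legs that begin or end at time $T$ or $T'$ together form a single trip. A plan is *$c$-local* if each trip uses at most $c$ distinct boxes. Let $J_c$ be the least cost of a $c$-local plan, or $\infty$ if there is none.

**Definition III.3 (Threshold).** For $c\ge1$, let $\rho_c$ be the least $\rho\ge1$ such that $J_c\le\rho J^*$ on all feasible *one-robot* instances, or $\infty$ if there is no such $\rho$.

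The sequence $\rho_c$ is nonincreasing, and thinning shows that $\rho_R=1$.

**Proposition III.4 (Computability).** The threshold $\rho_c$ is rational or infinite, and is computable from $B$, $\beta$ and $c$.

### B. Construction of Plans

Every trip has one of three forms, where $q_F$ is accepting:

1. a leg from $(s,q)$ to $(s,q')$;
2. a leg from $(s,q)$ to $(y,q_F)$ and a leg from $(y,q_F)$ to itself;
3. legs from $(s,q)$ to $(y,q_F)$, from $(y,q_F)$ to $(s,q')$, and from $(s,q'')$ to $(y,q_F)$.

The *type* of a trip records its form and these NBA states, but not $y$. In forms 2 and 3, the cost of the first leg is weighted by $\beta$ and that of the others by $1-\beta$. A *template* consists of a type and, for each leg, a run and box sets timed as in Proposition III.1(ii).

**Algorithm 1.**

1. For every set of at most $c$ boxes, list the templates that use only these boxes.
2. For each template, let every robot find its cheapest way to follow it, choosing its own coordinate of $y$. Discard the template if some robot cannot follow it.
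3. Store the cheapest solution of each type.
4. View the stored solutions of form 1 as weighted edges on $Q$. Using shortest paths and cycles in this graph, and at most one solution of form 2 or 3, return the cheapest plan.

In the *sampling version*, each iteration draws $c$ boxes independently and uniformly, and processes their templates.

### C. Complexity Analysis

**Theorem III.5 (Achievable ratio and rate).** If $J_c<\infty$, Algorithm 1 returns a $c$-local plan of cost $J_c$ in time $O(m^cNW^4)$. If $\rho_c<\infty$, it has ratio $\rho_c$. An iteration of the sampling version takes time $O(NW^4)$, and the probability that cost $J_c$ has not been reached after $n$ iterations is at most
$$(2|Q|+1)\,e^{-n/(Em)^c}.$$

*Proof.* Boxes are products and costs are sums, so step 2 finds the best team trajectory for each template. By Proposition III.1(ii), every trip of a $c$-local plan costs at least as much as the stored solution of its type. Hence the output costs at most $J_c$. Each trip of the output lies within one stored solution, so the output is $c$-local.

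The graph of team states is itself a map as in Definition II.1. Treating the team as one robot leaves $J_c$ and $J^*$ unchanged. Therefore $J_c\le\rho_cJ^*$ for every $N$.

Each set of $c$ boxes has $O(1)$ templates. For each of its $W$ choices of $y_i$, robot $i$ runs a dynamic program over $O(W)$ steps and $O(W^2)$ edges. This gives the running times. Finally, the output uses at most $2|Q|+1$ templates, and an iteration processes any given one with probability at least $(Em)^{-c}$. A union bound completes the proof. ∎

## IV. Convergence Analysis: Lower Bounds

### A. Lifting a One-Robot Instance

Let $H$ be a feasible one-robot instance with region set $V$, initial region $s$, and boxes $S_1,\dots,S_A$. Suppose we are given a finite set $Z$ and subsets $Z(\alpha,a)\subseteq Z$, where $\alpha\in[A]$ and $a$ ranges over a set of *labels*.

The *lifted robot* has one copy $\{z\}\times V$ of the map for every $z\in Z$. It starts at a new region, the *depot*, which is joined to every $(z,s)$ at zero cost. For each pair $(\alpha,a)$ there is a box that belongs to the same predicate as $S_\alpha$. The robot's factor of this box is
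$$Z(\alpha,a)\times S_\alpha.$$
A team of lifted robots shares the box names $(\alpha,a)$, but each robot has its own subsets. *Projection* sends $(z,v)$ to $v$, the depot to $s$, and the box $(\alpha,a)$ to $S_\alpha$.

**Proposition IV.1 (Lifting).**

(i) For all labels $a_1,\dots,a_A$, there is one schedule that every lifted robot with $\bigcap_\alpha Z(\alpha,a_\alpha)\neq\emptyset$ can follow at cost $J^*(H)$.

(ii) A plan of a lifted robot projects to a plan of $H$ with the same cost. For each trip of the projected plan, the sets $Z(\alpha,a)$ of the boxes used during that trip have a common element.

### B. Planners That Observe Team Averages

The *data* of a robot are its map, its initial region, and its factors of all boxes. An *averaging planner* knows $B,\beta,N,W$ and the names and predicates of the boxes. In one query, it chooses arbitrary functions $f_i$ with values in $[0,1]$ and receives a number within $\tau$ of
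$$\frac1N\sum_{i=1}^N f_i(\text{data of robot } i).$$
Queries may be adaptive and randomized, and each may involve all the boxes. Computation is unrestricted. The planner finally outputs a schedule.

Since the accuracy is additive, in this subsection each map has total edge weight at most one. A *$(\rho,\gamma)$-solution* is a schedule that all but $\gamma N$ robots can follow at total cost at most $\rho J^*+\gamma N$. Every solution of Problem 1 gives one, so this relaxation strengthens the lower bound.

**Theorem IV.2 (Exact query threshold).** Let $B$ be any patient NBA and let $c\ge1$.

(i) If $\rho_c<\infty$, then $O(m^c)$ queries suffice to find a $(\rho_c,O(\tau))$-solution of every feasible instance.

(ii) If $1\le\rho<\rho_c$, there are positive constants $\gamma,C,W$ with the following property. Let $\tau\in(0,1]$, $m\ge C$ and $N\ge C\tau^{-2}\log m$. For every averaging planner that makes $n$ queries, there are a feasible instance and valid answers on which it finds a $(\rho,\gamma)$-solution with probability at most
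$$\frac{C(n+1)}{\tau^2m^{c+1}}.$$

*Proof.* For (i), a robot that can follow a template can do so at cost at most $6|Q|$. For each template, query the fraction of robots that cannot follow it, and discard it if the answer exceeds $\tau$. Also query its cost divided by $6|Q|$, counting zero for those robots. All templates feasible for the team survive, and each surviving template excludes at most $2\tau N$ robots. Run steps 3 and 4 with the estimates, replacing negative ones by zero. At most $2|Q|+1$ templates are combined, so the number of excluded robots and the cost error are both $O(\tau N)$.

For (ii), we hide one good choice of labels among random ones. We show that every schedule is expensive on average when nothing is hidden, and that any fixed query rarely detects the hidden choice.

*Construction.* Put $k=c+1$. Choose $H$ with $J_c(H)>\rho J^*(H)$. It has $A\ge k$ boxes, since otherwise all its plans are $c$-local. Choose $\delta>0$ and a finite $\Lambda>0$ such that
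$$\rho J^*(H)\le(1-5\delta)\Lambda,\qquad \Lambda\le J_c(H).$$
Fix a prime $p>\max\{A,R^k/\delta\}$, and let $Z$ be the set of polynomials over $\mathbb F_p$ of degree less than $c$. Scale the weights of $H$ and $\Lambda$ together so that the lifted map has total weight at most one. Set $\gamma=\delta\min\{1,\Lambda\}$. By giving more accurate answers and enlarging $C$, we may assume $\tau\le\delta$.

The label set is $[M]$, with $M=\lfloor m/A\rfloor$. A table $h:[A]\times[M]\to\mathbb F_p$ defines a lifted robot through
$$Z(\alpha,a)=\{z\in Z: z(\alpha)=h(\alpha,a)\}.$$
Let $\mathbb E_0$ denote expectation over a uniform table. For $\mathbf a\in[M]^A$, let $F_{\mathbf a}$ be the event that $\bigcap_\alpha Z(\alpha,a_\alpha)\ne\emptyset$. Its probability is $p^{c-A}$.

To generate the instance, draw $\mathbf a$ uniformly, and then draw $N$ independent uniform tables conditioned on $F_{\mathbf a}$. By Proposition IV.1(i), the instance is feasible and $J^*\le NJ^*(H)$.

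*Cost of a fixed schedule.* Given a schedule, let $g(h)$ be the least cost at which robot $h$ can follow it, divided by $\Lambda$ and truncated at one. Put $g(h)=1$ if the robot cannot follow it. Thin the schedule to at most $R$ boxes. For a uniform table, $k$ boxes with distinct indices $\alpha$ share an element of $Z$ with probability $1/p$. If no such $k$ boxes of the thinned schedule share an element, Proposition IV.1(ii) shows that the projected plan is $c$-local, so $g(h)=1$. Hence
$$\mathbb E_0g\ge1-R^k/p\ge1-\delta.\tag{1}$$
In contrast, if the schedule is a $(\rho,\gamma)$-solution, then the team average of $g$ is at most
$$\gamma+\frac{\rho J^*(H)+\gamma}{\Lambda}\le1-3\delta.\tag{2}$$

*Effect of a fixed query.* Let $D_{\mathbf a}=p^{A-c}\mathbf 1_{F_{\mathbf a}}$ be the density of the conditioned table. Suppose $\mathbf a$ and $\mathbf b$ agree in exactly $t\le c$ positions. Given the $t$ shared table entries, $F_{\mathbf a}$ and $F_{\mathbf b}$ depend on disjoint entries. By interpolation, each has conditional probability $p^{c-t}/p^{A-t}=p^{c-A}$. Thus they are independent, and
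$$\mathbb E_0[(D_{\mathbf a}-1)(D_{\mathbf b}-1)]=0.$$
Every row of the Gram matrix of the functions $D_{\mathbf a}-1$ therefore has at most $2^AM^{A-k}$ nonzero entries. Each has absolute value at most $p^A$, by Cauchy–Schwarz. The operator norm of this matrix is thus at most $(2p)^AM^{A-k}$. Consequently, every $f$ with values in $[0,1]$ satisfies
$$M^{-A}\sum_{\mathbf a}\big(\mathbb E_0[fD_{\mathbf a}]-\mathbb E_0f\big)^2\le(2p)^AM^{-k}.$$
For a fixed query, apply this to $f=\frac1N\sum_if_i$. By Markov's and Hoeffding's inequalities, the team average differs from $\mathbb E_0f$ by more than $\tau$ with probability at most
$$\frac{4(2p)^A}{\tau^2M^k}+2e^{-N\tau^2/2}=O(\tau^{-2}m^{-k}).\tag{3}$$

*Adaptive queries.* Answer each query with $\mathbb E_0f$ whenever this is valid, and with the true average otherwise. Fix the planner's random choices, and consider the execution in which every answer is $\mathbb E_0f$. It determines at most $n$ queries and one schedule, hence one function $g$, independently of the instance.

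If none of these $n+1$ functions deviates by more than $\tau$, this is the actual execution, and the team average of $g$ is at least $1-2\delta$ by (1). Then the planner fails, by (2). A union bound using (3), followed by averaging over the planner's choices and fixing an instance, proves (ii). ∎

The hard teams consist of robots with the same map of constant size. However, STyLuS\* inspects individual robots and is not an averaging planner. We treat unrestricted planners next.

### C. Arbitrary Planners

In $k$-OV, the input is $k$ lists of $M$ vectors in $\{0,1\}^d$. The question is whether one vector can be taken from each list so that their coordinatewise product is zero. We use the following hypothesis [16, Hypothesis 2.2].

**$k$-OV hypothesis.** For every $k\ge2$ and $\varepsilon>0$, there is a constant $C$ such that no bounded-error randomized algorithm solves $k$-OV with $d\le C\log M$ in time $O(M^{k-\varepsilon})$.

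The next proposition is the construction of [13]–[15]. We include a proof for completeness.

**Proposition IV.3 (Gap instances).** Fix $k\ge2$, $C$ and $\eta\in(0,1)$. From a $k$-OV instance with $d\le C\log M$, one can construct in time $M^{1+o(1)}$ label sets $\Gamma_1,\dots,\Gamma_k$ of size $M^{1+o(1)}$ and subsets $Z_i(j,a)\subseteq Z$, for $i\in[N]$, $j\in[k]$ and $a\in\Gamma_j$, with $N|Z|=M^{o(1)}$, such that:

(i) on a yes-instance, some labels satisfy $\bigcap_jZ_i(j,a_j)\ne\emptyset$ for every $i$;

(ii) on a no-instance, any labels satisfy this for at most $\eta N$ indices $i$.

For a coloring $\chi:[A]\to[c+1]$ of the boxes of $H$, let $J_\chi(H)$ be the least cost of a plan in which no trip uses all $c+1$ colors. Clearly $J_\chi(H)\le J_c(H)$.

**Theorem IV.4 (Time lower bound).** Assume the $k$-OV hypothesis. If $\rho J^*(H)<J_\chi(H)$ for some $H$ and $\chi$, then no planner with ratio $\rho$ runs in time $O(m^{c+1-\varepsilon}(NW)^\kappa)$, for any $\varepsilon>0$ and $\kappa$.

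*Proof.* We lift $H$ using Proposition IV.3 and read the answer from the cost of the plan. Put $k=c+1$ and assume $\varepsilon<1$. Choose a finite $\Lambda\le J_\chi(H)$ and $\eta\in(0,R^{-k})$ with $(1-R^k\eta)\Lambda>\rho J^*(H)$. Give box $\alpha$ the label set $\Gamma_{\chi(\alpha)}$, and give robot $i$ the subsets $Z_i(\chi(\alpha),a)$. Then $m=M^{1+o(1)}$ and $NW=M^{o(1)}$.

On a yes-instance, Proposition IV.1(i) gives $J^*\le NJ^*(H)$.

On a no-instance, take any plan and thin its schedule. It contains at most $R^k$ tuples of $k$ boxes with distinct colors. Each tuple shares an element of $Z$ for at most $\eta N$ robots. By Proposition IV.1(ii), every remaining robot pays at least $J_\chi(H)$. The plan therefore costs at least $(1-R^k\eta)N\Lambda>\rho NJ^*(H)$.

Run the planner for its time bound, and accept if it returns a plan of cost at most $\rho NJ^*(H)$. This decides $k$-OV in time $M^{k-\varepsilon+o(1)}=O(M^{k-\varepsilon/2})$ for every $C$, a contradiction. ∎

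## V. Case Studies

Let $\beta\in(0,1]$. Since plan costs depend on the NBA, we specify the automata. All four are patient.

- **Sequencing,** $\Diamond(\xi_1\wedge\bigcirc\Diamond(\xi_2\wedge\cdots\bigcirc\Diamond\xi_K))$. The states are $0,\dots,K$, with $0$ initial and $K$ accepting. Every state has an unconditional self-loop, and $j-1\xrightarrow{\sigma}j$ if $j\in\sigma$.
- **Return,** the three-stage sequencing automaton with the predicates $\xi_1,\xi_2,\xi_1$.
- **Coverage,** $\bigwedge_j\Diamond\xi_j$. The states are the subsets of $[K]$, with $\emptyset$ initial and $[K]$ accepting. There is a transition $U\xrightarrow{\sigma}U'$ if $U\subseteq U'\subseteq U\cup\sigma$.
- **Surveillance,** $\bigwedge_j\square\Diamond\xi_j$. The states are $0,\dots,K$, with $0$ initial and $K$ accepting. For $j<K$, there is a transition $j\xrightarrow{\sigma}j'$ if $j\le j'$ and $\{j+1,\dots,j'\}\subseteq\sigma$. State $K$ has the outgoing transitions of state $0$.

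### A. Exact Thresholds

**Theorem V.1 (Values of $\rho_c$).** For $1\le c<K$, the thresholds are as follows. In the cases listed in the last column, the $k$-OV hypothesis excludes every planner with ratio below $\rho_c$ and time $O(m^{c+1-\varepsilon}(NW)^\kappa)$.

| Task | $\rho_c$ | Time lower bound |
|---|---|---|
| Sequencing | $2\lceil K/c\rceil-1$ | always |
| Coverage | $2\lceil K/c\rceil-1$ | not claimed |
| Surveillance | $2\lceil K/c\rceil/\beta-1$ | if $c+1$ divides $K$ |
| Return, $c=2$ | $7/5$ | always |

*Proof.* We first treat the three tasks with $K$ predicates, and then the return task. Put $b=\lceil K/c\rceil\ge2$.

*Upper bounds.* Let $P$ be the prefix cost of an optimal plan, so $J^*\ge\beta P$. This prefix meets one box of each predicate, in an order that the NBA accepts. Split these boxes into $b$ consecutive groups of size at most $c$. For each group, follow the prefix from home to the group's last box, using each box of the group during a waiting step. Then retrace the route home, except after the last group. The new prefix costs at most $(2b-1)P$.

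For sequencing and coverage, one waiting step is a suffix. For surveillance, the suffix returns home and repeats the new prefix, at cost at most $2bP$. These plans are $c$-local. They cost at most $\beta(2b-1)P$ and $(2b-\beta)P$, respectively.

*Lower bounds.* Let $H$ be a single edge $sv$ of weight one, and give every predicate the box $\{v\}$. Then $J^*(H)=\beta$. The prefix of a $c$-local plan visits $v$ in at least $b$ trips, so it costs at least $2b-1$.

For surveillance, the suffix also uses all $K$ boxes. If $x_T=s$, it costs at least $2b$. If $x_T=v$, it contains at least $b-1\ge1$ further round trips from home, and must also travel from $v$ to home and back. Again it costs at least $2b$. These bounds match the upper bounds.

Now color box $j$ by $j$ modulo $c+1$. For sequencing, each trip advances the NBA through consecutive predicates. A trip that misses a color therefore makes at most $c$ advances, and the same count bounds $J_\chi$. For surveillance, the first and last legs of the suffix together advance through cyclically consecutive predicates. If $c+1$ divides $K$, any $c+1$ such predicates have all the colors, so the count again applies. Theorem IV.4 gives the time bounds.

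*Return task.* Let an optimal prefix satisfy the three stages at $y_1,y_2,y_3$, and let its successive portions up to these states cost $d_1,d_2,d_3$. The routes $(s,y_1,y_2,y_1)$, $(s,y_3,y_2,y_3)$ and $(s,y_1,s,y_2,y_3)$ give $2$-local plans. Their prefix costs are at most
$$d_1+2d_2,\qquad d_1+d_2+3d_3,\qquad 3d_1+d_2+d_3.$$
The average with weights $\frac25,\frac25,\frac15$ is $\frac75(d_1+d_2+d_3)$, so $\rho_2\le7/5$.

Conversely, take the path $s,u,v,u'$ with weights $1,3,1$. Give $\xi_1$ the boxes $\{u\}$ and $\{u'\}$, give $\xi_2$ the box $\{v\}$, and color the three boxes differently. Then $J^*\le5\beta$. A prefix whose first stage uses $u'$ costs at least $7$, as does one that uses $u,v,u$. One that uses $u,v,u'$ without having all colors in one trip must return home in between, and also costs at least $7$. Hence $J_2\ge J_\chi\ge7\beta$, and Theorem IV.4 applies. ∎

### B. The Effect of Biased Sampling

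**Corollary V.2 (Optimal convergence exponent).** Consider sequencing with target ratio $2b-1$, for an integer $1\le b<K$. Consider planners whose first $n$ iterations, including preprocessing, take time $O((m+n)(NW)^\kappa)$, and which then miss the target with probability
$$O\big(\exp(-n\,m^{-a}(NW)^{-\kappa})\big)$$
for some $\kappa$. Under the $k$-OV hypothesis, the least achievable $a$ is exactly $\lceil K/b\rceil$.

*Proof.* Put $k=\lceil K/b\rceil\ge2$. Then $\rho_k\le2b-1<\rho_{k-1}$, because the upper bound for sequencing also holds with a single group. Theorem III.5 achieves $a=k$. If $a<k$, then $O(m^a(NW)^\kappa)$ iterations succeed with probability $2/3$. This contradicts Theorem V.1 with $c=k-1$. ∎

A coarser limit holds under the standard assumption of parameterized complexity.

**Corollary V.3 (Linear loss in the NBA distance).** Unless W[1] has randomized fixed-parameter algorithms, no planner for sequencing has time $F(K)(mNW)^{O(1)}$ and ratio $g(K)=o(K)$, for computable $F$ and $g$.

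*Proof.* We use the gap MaxCover theorem of [15]: given explicit sets $Z_i(j,a)$, it is W[1]-hard, with parameter $k$, to distinguish property (i) of Proposition IV.3 from property (ii) with $\eta=1/2$. Choose $K$ with $g(K)<\lfloor K/k\rfloor$, and lift the single-edge instance with the periodic $k$-coloring.

In case (i), $J^*\le\beta N$. In case (ii), take $\lfloor K/k\rfloor$ disjoint windows of $k$ consecutive stages. During each window, at least half of the robots must change copies, at cost at least two each. Thus every plan costs at least $\beta N\lfloor K/k\rfloor$, and the planner distinguishes the cases. ∎

**Remark V.4 (Consequence for STyLuS\*).** For sequencing, $K$ is the NBA distance that guides the bias in [4]. With any bias computable in polynomial time, $n$ iterations of STyLuS\* take time polynomial in $n$ and the input size. Under the assumption of Corollary V.3, no such bias has an inverse-polynomial convergence rate on all sequencing tasks, even to a constant-factor approximation. Feasibility is not the obstacle, since Algorithm 1 with $c=1$ already has ratio $2K-1$.

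## VI. Conclusion

For patient tasks and robots that can wait and reverse, we identified a computable sequence of approximation thresholds and a planner that attains them. Crossing a threshold raises the exponent of $m$ by one. We proved this unconditionally for averaging planners on every patient task, and under $k$-OV for arbitrary planners in the cases of Theorem V.1. Matching bounds for arbitrary planners on all patient tasks remain open, as do thresholds for tasks with negated predicates.

## Appendix: Proofs of Propositions

### A. Proof of Proposition III.1

Let the run be $q_0,\dots,q_n$ and put $t_0=-1$. While $t_{j-1}<n-1$, let $t_j$ be the last time $t\le n-1$ with $q_t=q_{t_{j-1}+1}$. The times increase, and each is the last occurrence of its state before time $n$. Hence there are $r\le|Q|$ of them. Repeated use of Definition II.3(b) inserts any number of empty letters before the transition taken at time $t_j$. This proves (i).

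For (ii), insert exactly $W-1$ empty letters before each kept step. Every robot replaces its walk between times $t_{j-1}+1$ and $t_j$ by a cheapest path. This path has at most $W-1$ moves and is padded by waiting. ∎

### B. Proof of Proposition III.4

Take an optimal plan of a one-robot instance $H$, and apply Proposition III.1(i) to its prefix and suffix. This keeps $r\le2|Q|$ steps, of which the first $r_0$ are in the prefix. Say that step $j$ goes from $u_j$ to $v_j$ and uses a set $C_j$ with at most one box per predicate. Put $v_0=s$.

Build an instance $H'$ on new regions $\bar v_0$ and $\bar o_j,\bar u_j,\bar v_j$ for $j\in[r]$, all distinct except that $\bar v_r=\bar v_{r_0}$. Its initial region is $\bar v_0$. Besides the self-loops, its edges are:

- $\bar v_{j-1}\bar o_j$, weighted by the distance from $v_{j-1}$ to $u_j$;
- $\bar o_j\bar u_j$, of weight zero;
- $\bar u_j\bar v_j$, with the weight of step $j$.

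Replace each box in $C_j$ by a new box $\{\bar u_j\}$ of the same predicate. Traversing $H'$ in order is a plan of cost $\ell\le J^*(H)$.

Map $\bar o_j,\bar u_j$ to $u_j$ and $\bar v_j$ to $v_j$. A step across an edge $\bar v_{j-1}\bar o_j$ starts outside all boxes, so patience allows it to be stretched into a shortest path. Every other step maps to one step. Thus plans of $H'$ map to plans of $H$ with the same cost. Each trip of the image lies within the image of one trip, so $J_c(H)\le J_c(H')$.

There are finitely many shapes $H'$, and they can be listed from $B$. For any nonnegative weights on a shape, $J^*(H')\le\ell$. Hence $\rho_c$ is the least $\rho\ge1$ such that $J_c(H')\le\rho\ell$ for all shapes and weights.

For a fixed shape, $\ell$ is linear in the weights. By Theorem III.5, $J_c(H')$ is either always infinite or the minimum cost over a finite, computable list of plans of bounded length. In the second case, maximize $t$ over nonnegative weights, subject to $\ell\le1$ and to $t$ being at most each listed cost. By homogeneity, this rational linear program gives the best constant for that shape. The maximum of $1$ and these finitely many values is $\rho_c$. ∎

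### C. Proof of Proposition IV.1

For (i), take an optimal plan of $H$, postpone its first transition by one step, and replace $S_\alpha$ by $(\alpha,a_\alpha)$. The robot spends the extra step entering a copy $z\in\bigcap_\alpha Z(\alpha,a_\alpha)$, and then executes the plan there.

For (ii), projection preserves edges, weights, box membership and predicates, so it gives a plan of the same cost. The depot lies in no box, and the robot must pass through it to change copies. Every visit to the depot is a cut of the projected plan. Therefore all boxes of one leg are used in one copy.

If the projected state at time $T$ is not $s$, the lifted state at times $T$ and $T'$ is one region of some copy. All legs adjacent to these times then use their boxes in that copy. In either case, the index of the copy belongs to every set $Z(\alpha,a)$ used in the trip. ∎

### D. Proof of Proposition IV.3

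Pad the vectors with zeros and arrange them as $D\times D$ arrays, where $D=\lceil\sqrt d\,\rceil$. Choose a prime $p\ge kD/\eta$ with $p=O(D)$. For a vector $u$ and $r\in[D]$, let $P_{u,r}$ be the polynomial over $\mathbb F_p$ of degree less than $D$ with $P_{u,r}(l)=u_{r,l}$ for $l\in[D]$.

A label in $\Gamma_j$ is a pair $(u,g)$, where $u$ is in list $j$ and $g$ is a polynomial of degree less than $kD$ that vanishes on $[D]$. Index the robots by $i\in\mathbb F_p$, and put
$$Z=\Big\{(y_0,y_1,\dots,y_k)\in\mathbb F_p\times(\mathbb F_p^D)^k:\ y_0=\sum_{r=1}^D\prod_{j=1}^ky_{j,r}\Big\},$$
$$Z_i(j,(u,g))=\{y\in Z:\ y_0=g(i),\ \ y_{j,r}=P_{u,r}(i)\text{ for all }r\}.$$
Labels $(u_j,g_j)$ have a common element for robot $i$ exactly when $g_j(i)=G(i)$ for all $j$, where $G=\sum_r\prod_jP_{u_j,r}$.

If the vectors have zero product, then $G$ vanishes on $[D]$, and the choice $g_j=G$ gives (i). Otherwise, $G(l)\in\{1,\dots,D\}$ for some $l\in[D]$, and this value is nonzero because $p>D$. Then $G\ne g_1$, so the two polynomials agree at fewer than $kD\le\eta p$ points. This gives (ii). The size and time bounds follow from $p^{O(kD)}=M^{o(1)}$. ∎
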